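# The Quadratic Capacitated Vehicle Routing Problem under the Shortcut Inequality: A Tight Logarithmic Approximation for an Unlimited Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Quadratic Capacitated Vehicle Routing Problem (QCVRP), every three consecutive nodes of a route incur a cost. We study the counterpart of the triangle inequality for such costs: skipping a customer never makes a walk more expensive, even when the walk contains U-turns. Under this *shortcut inequality*, and with an unlimited fleet, we give a deterministic polynomial-time $O(\log n)$-approximation algorithm for $n$ customers. Costs may be asymmetric, demands are unsplittable, and no geometry is assumed. The same guarantee follows for the Quadratic Traveling Salesman Problem under the shortcut inequality. For the QCVRP the ratio is optimal up to a constant factor, even with symmetric costs and no binding capacity, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$.

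**Key Words:** Quadratic capacitated vehicle routing problem, quadratic traveling salesman problem, turn costs, approximation algorithms.

## 1. Introduction

This paper studies the approximability of the QCVRP of Martinelli and Contardo [18]. A depot $0$ serves customers $V^+=\{1,\dots,n\}$, with demands $0<d_i\le Q$, using vehicles of capacity $Q$. A vehicle that passes through customer $j$ on its way from $i$ to $k$ pays $c_{ijk}\ge 0$. Such costs model turning, steering and changes of transportation mode. We leave the number of vehicles free, since with a prescribed fleet even feasibility is NP-hard.

With arbitrary costs the problem contains the non-metric traveling salesman problem, so some hypothesis is needed. Classical routing uses the triangle inequality. Martinelli and Contardo use related conditions, their triangle, square and pentagon properties, which say that deleting the depot between two short routes does not raise the cost. We impose the corresponding condition on the deletion of a customer:

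$$c_{hik}+c_{ikl}\;\le\;c_{hij}+c_{ijk}+c_{jkl}. \tag{1}$$

This *shortcut inequality* is required for all distinct $i,j,k$ with $j\in V^+$, all $h\ne i$ and all $l\neq k$, with the convention $c_{i0k}=0$. In particular, the U-turn costs $c_{iji}$ are part of the data and take part in (1). We assume nothing about deleting the depot.

Lengths in any asymmetric metric satisfy (1). So do turning angles in any dimension, because the direction from $i$ to $k$ lies on a shortest spherical arc between the directions from $i$ to $j$ and from $j$ to $k$. Nonnegative combinations of these costs also satisfy (1), even when they come from unrelated metrics and embeddings. The benchmark costs of [18], which use multiplicative penalties, need not satisfy it.

Our contributions are three.

**Theorem 1** *The QCVRP with an unlimited fleet and costs satisfying (1) has a deterministic polynomial-time $O(\log n)$-approximation algorithm.*

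**Corollary 1** *The same holds for the symmetric and asymmetric Quadratic Traveling Salesman Problem (QTSP), in which there is no depot, if (1) holds at every node.*

**Theorem 2** *The problem in Theorem 1 has no polynomial-time $o(\log n)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$. This holds even for symmetric costs, unit demands and $Q=n$.*

Section 2 reviews related work and Section 3 formulates the problem in terms of walks. Section 4 derives consequences of (1). Sections 5 and 6 develop two subroutines, which Section 7 combines into the algorithm. Section 8 proves Theorem 2, and Section 9 concludes.

## 2. Literature review

Research on the QTSP and the QCVRP has concentrated on polyhedra, exact methods and heuristics [11, 18, 20]. The guarantees we know of use additional structure. Aggarwal et al. [1] give an $O(\log n)$-approximation for turning angles between Euclidean points; as noted in [10], it also handles distance costs and higher dimensions. Fekete and Krupke [10] obtain ratio $O(\omega)$ when each point can be crossed in only $\omega$ orientations. Corollary 1 shows that (1) alone suffices for a logarithmic ratio.

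Under (1), the QTSP is a group routing problem in a digraph whose nodes are ordered pairs of customers. The submodular orienteering algorithm of Chekuri and Pál [8] therefore gives ratio $O(\log^2 n)$ in quasi-polynomial time. The recent polynomial-time algorithm of [6] gives the same ratio, which to our knowledge is the best previous bound. An algorithm for arbitrary groups cannot do substantially better, since group Steiner tree is hard to approximate within $\log^{2-\epsilon}n$ unless NP has quasi-polynomial Las Vegas algorithms [15]. The constant-factor algorithms for directed orienteering announced in [5] do not apply directly either. They count distinct nodes of the digraph, and many such nodes represent the same customer.

We use the following tools.

- **Spanners [3].** A complete graph on $n$ vertices with nonnegative lengths has a subgraph with at most $3n$ edges that stretches distances by at most $2\lceil\log n\rceil+1$. It can be found in polynomial time.
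- **Color coding [2].** For a ground set of polynomial size and $h=O(\log n)$, one can construct in polynomial time a family of $h$-colorings such that every $h$-subset gets distinct colors in one of them. A dynamic program can thus require $h$ chosen objects to be distinct, by storing the set of colors used.
- **Splitting off [12, 16].** A node of an Eulerian digraph can be split off completely while preserving the edge-connectivities between the other nodes.
- **Asymmetric TSP [21].** A tour costing at most a constant times the Held–Karp bound can be found in polynomial time.

Several ideas also have earlier sources. Building tours from cheap cycles goes back to [13]. Lemma 4 is in the spirit of the Davenport–Schinzel bound for sequences without the pattern $abab$ [9]. Section 7 uses threshold rounding and splitting off as in [7, 19], and tour partitioning as in [4, 14].

## 3. Mathematical formulation

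Costs are nonnegative integers, and logarithms are to base 2. We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by enumeration.

The *state digraph* has a root $o$ and a node $(i,j)$ for every ordered pair of distinct elements of $V^+\cup\{0\}$. For every customer $v$ it has

- an arc $(h,v)\to(v,l)$ of cost $c_{hvl}$ for all $h,l\ne v$, called a *passage* through $v$;
- arcs $(v,0)\to o$ and $o\to(0,v)$ of cost zero.

A node $(v,l)$ with $v\in V^+$ is a *visit*, and $v$ is its customer. A closed walk is *rooted* if it contains $o$, and *free* otherwise. A free closed walk involves only customers. A QCVRP solution is a rooted closed walk with one visit per customer and demand at most $Q$ between consecutive occurrences of $o$.

Let $\rho(x,y)$ be the distance from $x$ to $y$ plus the distance from $y$ to $x$. It is symmetric and satisfies the triangle inequality. For a pair $x=(a,b)$ of customers, define

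$$u_x=u_{ab}=c_{aba}+c_{bab}.$$

The algorithm repeatedly finds a rooted closed walk whose cost per *distinct* customer is $O(\mathrm{OPT}/n)$. There are two obstacles. A cheap walk may repeat the same customers many times, which Section 5 deals with. A cheap free cycle may also be expensive to reach, because the optimal solution crosses its customers in other directions. Section 4 bounds this expense up to a logarithmic factor, and Section 6 finds cycles long enough to absorb that factor.

## 4. Consequences of the shortcut inequality

### 4.1 Shortcutting walks

**Lemma 1** *Let $h\,a\,P\,b\,l$ be a sequence in which consecutive elements differ, $P$ is a possibly empty sequence of customers, and $a\ne b$. Its consecutive triples cost at least $c_{hab}+c_{abl}$ in total.*

**Proof.** We use induction on the length of $P$. Let $j$ be the first element of $P$, followed by $k$ and $k'$. If $k\ne a$, delete $j$ using (1).

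If $k=a$, then $k$ belongs to $P$, so $a$ is a customer. We may replace $a\,j\,a$ by $a$ provided that

$$c_{hak'}\le c_{haj}+c_{aja}+c_{jak'}.$$

This is trivial if $h=j$. Otherwise it is the sum of (1) for the tuples $(e,h,a,j,a)$ and $(e,h,j,a,k')$, with any $e\neq h$. □

Thus a walk from $o$ to the next occurrence of $o$ can be shortcut, at no extra cost, to a route through any chosen visits with distinct customers. In particular, deleting customers from an instance does not increase its optimum.

**Lemma 2** *Let $C$ be a free closed walk through customers $a\ne b$. Then $\rho(x,(a,b))\le 2c(C)$ for every node $x$ of $C$. If $(a,b)$ is a node of $C$, then $u_{ab}\le c(C)$.*

**Proof.** Apply Lemma 1 between a passage through $a$ and the next passage through $b$. The resulting closed walk costs at most $c(C)$, contains $(a,b)$, and shares a node with $C$. This proves the first claim. If $(a,b)$ lies on $C$, then $C$ spells a sequence $a\,b\,P\,a\,b$, and Lemma 1 gives the second. □

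### 4.2 Hubs

Put $g=2\lceil\log n\rceil+2$. Let $H$ be the spanner of Section 2 for the complete graph on $V^+$ with lengths $u$. A *hub* of $v$ is a node $(v,a)$ with $\{v,a\}\in H$. There are at most $6n$ hubs.

**Proposition 1** *For every visit $x=(v,b)$ with $b\neq0$ one can compute a hub of $v$, denoted $\mathrm{hub}(x)$, with $\rho(x,\mathrm{hub}(x))\le g\,u_x$.*

**Proof.** Fix $h,h'\ne v$ and put $f(a)=c_{hva}-c_{h'va}$. For distinct customers $a,a'\ne v$, adding (1) for $(h,v,a,a',a)$ and $(h',v,a',a,a')$ gives

$$f(a')-f(a)\le u_{aa'}. \tag{2}$$

Take a simple path in $H$ from $v$ to $b$ of length at most $(g-1)u_{vb}$. Let $a$ be its second vertex, and set $\mathrm{hub}(x)=(v,a)$. If $a=b$ we are done.

Otherwise let $L$ be the length of the subpath from $a$ to $b$, which avoids $v$. Summing (2) along it, with $h=a$ and $h'=b$, yields

$$c_{avb}+c_{bva}\le c_{ava}+c_{bvb}+L.$$

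Hence the closed walk $(v,a),(a,v),(v,b),(b,v),(v,a)$ costs at most $u_{va}+L+u_{vb}\le g\,u_{vb}$. □

## 5. Extracting walks with many distinct customers

### 5.1 Marked walks and loops

Consider a closed walk on which $N\le 2n$ occurrences of visits are *marked*. We number the marks consecutively along the walk, starting from $o$ if the walk is rooted. Intervals and distances of marks refer to this numbering, which is updated when marks are removed.

Let $M_1<M_2<\cdots$ be powers of two. Each mark $p$ has a *level* $j$, and we write $M(p)=M_j$. The walk is *$\alpha$-structured* if:

- the marks of level $j$, read in order, are divided into successive *groups*, each with at least $\alpha M_j$ marks and no repeated customer;
- every group of level $j\ge2$ is a disjoint union of *runs*, where a run is an interval of at least $\alpha M_{j-1}$ marks.

Put $\eta=1/240$. A *loop* is an interval $I=[p,q']$, together with marks $p<p'<q<q'$, such that:

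- $p$ and $q$ have the same customer $a$, and $p'$ and $q'$ have the same customer $b\ne a$;
- the root does not occur between $p$ and $q'$;
- $p'-p\le\eta|I|$ and $q'-q\le\eta|I|$.

Apply Lemma 1 between $p$ and $p'$, and again between $q$ and $q'$. The node $(a,b)$ then occurs twice, so the walk splits into two closed walks of no greater total cost. The *inner walk* is free and carries the marks $p',\dots,q-1$. The *outer walk* carries the marks before $p$ and those from $q'$ on.

**Lemma 3** *Let a 2-structured walk have $N$ marks and cost at most $\lambda N$, where $\lambda>0$. In polynomial time it can be turned into a 1-structured walk of no greater cost that keeps at least $3N/4$ marks, and in which the inner walk of every loop $I$ costs at most $16\lambda|I|$.*

**Proof.** While some loop violates the bound, replace the walk by its outer walk. After each such cut, unmark every run that has lost more than half of its original marks. Then do the same for groups.

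A cut removes fewer than $|I|$ marks and saves more than $16\lambda|I|$. So cuts remove at most $N/16$ marks in total. Unmarking runs removes at most $N/16$ more, and unmarking groups at most $N/8$ more. □

### 5.2 Counting customers

A mark $p$ of a loop $I$ is *fine for $I$* if $M(p)\le|I|$. The loop is *thick* if at least $|I|/40$ of its marks are fine for it.

**Lemma 4** *There is an absolute constant $C_0$ with the following property. In a 1-structured walk with $M_1\ge C_0\log n$, let $J$ be an interval of marks that is not interrupted by the root and contains no thick loop. Then $J$ contains at least $|J|/40$ distinct customers.*

**Proof.** Call a mark *bad* if it is fine for some loop contained in $J$.

*i. At most half of the marks of $J$ are bad.* Choose disjoint loops $I_1,I_2,\dots$ in $J$ greedily, by decreasing length. Every loop in $J$ meets some $I_s$ that is at least as long. It therefore lies inside $I_s$ or contains an end of $I_s$.

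Marks that are fine for loops inside $I_s$ are fine for $I_s$, so there are fewer than $|I_s|/40$ of them.

Now fix an end of $I_s$, and consider the loops containing it whose lengths lie in $[2^k,2^{k+1})$. Two of these loops cover the union of all of them. For each of them, being fine means $M(p)\le 2^k$. They therefore account for fewer than $4\cdot2^k/40$ bad marks.

Summing over $2^k\le|I_s|$, over both ends and over $s$ gives at most $17|J|/40$ bad marks.

*ii. Thinning.* Process the marks of $J$ that are not bad, by nondecreasing level. Keep the current mark $p$, and discard all unprocessed marks with the same customer at distance less than $M(p)$.

On each side of $p$, at most one mark of the same level is discarded. If there were two, a whole group of at least $M(p)$ marks would lie between $p$ and the farther one. Likewise, at most one mark of a higher level is discarded on each side, since otherwise a whole run of at least $M(p)$ marks would lie in between. The set $S$ of kept marks thus satisfies $|S|\ge|J|/10$.

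Two marks of $S$ with the same customer are at distance at least $M(p)\ge M_1$, where $p$ is the one kept first. No loop in $J$ contains both, for then $p$ would be bad. In particular, no four marks of $S$ define a loop.

*iii. Counting triples.* Divide the marks of each customer in $S$ into successive triples $p<q<r$, leaving at most two over. We count the triples with $q-p\le r-q$. The others are counted in the same way with the order reversed.

Fix a power of two $L$ and a mark $x\in J$. Consider the triples with $L\le r-q<2L$ and $p\le x\le q$. They have different customers, and all their marks lie within distance $4L$ of $x$. Suppose that two of them, $(p,q,r)$ and $(p',q',r')$ with $r<r'$, differ by at most $\eta^2L/2$ in every coordinate.

- If $q-p\le\eta L/2$, then $p<q'<r<r'$. These marks define a loop, since its length is at least $L$, while $q'-p$ and $r'-r$ are at most $\eta L$.
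- If $q-p>\eta L/2$, two of the pairs $(p,p')$, $(q,q')$, $(r,r')$ are ordered in the same way. Their four marks alternate and span an interval longer than $\eta L/2$, so they define a loop.

Both cases contradict step ii. Hence at most $A=(16/\eta^2+1)^3$ triples correspond to any pair $(L,x)$.

Each triple is counted for at least $M_1$ marks $x$, and $L$ takes at most $\log n+2$ values. The total number of triples is therefore at most $2A|J|(\log n+2)/M_1$, which is at most $|J|/60$ if $C_0$ is large. At least $|J|/10-|J|/20$ marks of $S$ are thus left over, with at most two per customer. □

### 5.3 The extraction algorithm

**Proposition 2** *There is an absolute constant $C_1\ge1$ with the following property. Let a 2-structured walk have $N\geq1$ marks, cost at most $\lambda N$, and $M_1\ge2^{15}C_0\log n$. In polynomial time one can find a closed walk carrying $m\ge1$ of the marks, with distinct customers, at cost at most $C_1\lambda m$. Moreover, either this walk is rooted, or $m\ge M(p)/C_1$ for each of these marks $p$.*

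**Proof.** Apply Lemma 3. Suppose first that no thick loop remains.

- If the walk is rooted, cut it at every occurrence of $o$. Some part with at least one mark costs at most $4\lambda/3$ per mark. Apply Lemma 4 to that part.
- If the walk is free, apply Lemma 4 to all its marks. The walk contains a whole group of each level present, so $m\ge M(p)/40$.

Otherwise let $I$ be a shortest thick loop, and let $j$ be the largest level with $M_j\le|I|$. The inner walk costs at most $16\lambda|I|$. It misses at most $2\eta|I|+1\le3\eta|I|=|I|/80$ marks of $I$, so it carries at least $|I|/80$ marks that are fine for $I$.

These marks form maximal intervals $J_1,\dots,J_\nu$. By the choice of $I$, none of them contains a thick loop. Using Lemma 4, select marks with distinct customers within each $J_s$, at least $|I|/3200$ in total. If $\nu=1$, return the inner walk with these marks.

When there is only one level, $\nu$ is always 1. So the proposition is proved for one level, and in that case we have used only $M_1\ge C_0\log n$.

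In general, a whole run of level greater than $j$ separates $J_s$ from $J_{s+1}$. Hence $\nu\le|I|/M_j+1\le2|I|/M_j$. Put $M'=M_j/2^{15}\ge C_0\log n$. Divide the selected marks of each $J_s$ into successive groups of exactly $2M'$, and drop the remainders. This loses at most $2M'\nu\le|I|/8192$ marks, so at least $|I|/6400$ remain.

With these marks alone, the inner walk is 2-structured with the single parameter $M'$, and it costs $O(\lambda)$ per mark. The one-level case now gives a walk of cost $O(\lambda m)$ with $m=\Omega(M')=\Omega(M_j)$. All its marks originally had level at most $j$, as required. □

## 6. Finding long cheap cycles

Let $\tau>0$ be an upper bound on the optimum, and put $\varepsilon=\tau/n$. Fix an optimal solution and let $X^*$ be its set of $n$ visits. The set $X^*$ is used only in the analysis.

A *$\kappa$-bundle* is a nonempty set $B$ of visits with distinct customers, together with a closed walk through them of cost at most $\kappa\varepsilon|B|$. We fix a node $z_B$ on this walk. The bundle is *rooted* if its walk is. It is *$\Gamma$-long* if its walk is free, $|B|\ge\log n$, and

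$$\Gamma\,u_x\le\varepsilon|B|\qquad\text{for all }x\in B.$$

We want $g$-long bundles, because by Proposition 1 their visits lie within $\varepsilon|B|$ of their hubs. We obtain them in a constant number of rounds. Let $\gamma$ be the largest power of two not exceeding $(\log n)^{1/20}$.

**Proposition 3** *For every fixed integer $t\ge0$ and fixed $\delta\in(0,1]$ there are a constant $\kappa\ge1$ and a polynomial-time procedure with the following behavior for large $n$. Given a set $X$ of visits, it either reports failure or returns a $\kappa$-bundle $B\subseteq X$ that is rooted or $(\gamma^t/\kappa)$-long. It does not fail if $|X\cap X^*|\ge\delta n$.*

**Proof.** We use induction on $t$.

For $t=0$, let $M_1$ be the least power of two that is at least $\max\{2^{15}C_0,C_1\}\log n$. Compute a cheapest rooted closed walk through $\lfloor\delta n/(2M_1)\rfloor$ successive groups, each consisting of $2M_1$ visits of $X$ with distinct customers. Color coding finds the cheapest single group between any two nodes, and dynamic programming concatenates the groups.

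Report failure if the cost exceeds $\tau$ or no such walk exists. The optimal solution shows that this does not happen when $|X\cap X^*|\ge\delta n$. Otherwise apply Proposition 2 with $\lambda=2\varepsilon/\delta$. It returns a $\kappa$-bundle $B$ with $\kappa=2C_1/\delta$. If its walk is free, then $|B|\ge\log n$, and Lemma 2 gives $u_x\le\kappa\varepsilon|B|$ for all $x\in B$.

Now let $t\ge1$, and let $\kappa$ denote the constant for $(t-1,\delta/2)$.

*i. Building a family of bundles.* We maintain a family $\mathcal F$ of $(\gamma^{t-1}/\kappa)$-long $\kappa$-bundles, initially empty. The *band* of $B$ is the integer $i$ with $\gamma^i\le|B|<\gamma^{i+1}$. Note that $i\ge20$. We say that $B$ *serves* a visit $x$ if the customer of $x$ is a customer of $B$ and $\rho(x,z_B)\le6\kappa\varepsilon|B|$.

Repeatedly call the procedure for $(t-1,\delta/2)$ on the visits of $X$ that no current member of $\mathcal F$ serves.

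- If it fails, go to step iii.
- If it returns a rooted bundle, return that bundle.
- Otherwise it returns a long bundle $B'$, say of band $i$. Delete every member of band $i$ that shares more than $\gamma^{i-7}$ customers with $B'$, and insert $B'$.

Thus two members of band $i$ always share at most $\gamma^{i-7}$ customers.

*ii. The number of calls is polynomial.* Suppose that a new bundle $B'$ shares two customers $a,b$ with a current member $B$. Let $x\in B'$ be the visit of $a$. Since $B$ does not serve $x$, Lemma 2 gives

$$6\kappa\varepsilon|B|<\rho(x,z_B)\le\rho(x,(a,b))+\rho((a,b),z_B)\le2\kappa\varepsilon(|B'|+|B|).$$

So $|B'|>2|B|$. Divide the sizes into classes $[2^k,2^{k+1})$. Members of one class then share at most one customer, so a class never has more than $n^2$ members. Also, an insertion deletes only members of lower classes.

An insertion deletes fewer than $2\gamma^8$ members of any one class. Indeed, put $\theta=\gamma^{i-7}\ge2\gamma^8$. Any $2\gamma^8$ sets of size greater than $\theta$, with pairwise intersections of size at most one, have a union of size at least $\gamma^8\theta=\gamma^{i+1}>|B'|$.

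Let $T_k$ count the insertions into the $k$ highest classes of a band. Then $T_k\le(1+2\gamma^8)T_{k-1}+n^2$. A band has $\log\gamma$ classes, so it receives at most $n^2(2+2\gamma^8)^{\log\gamma}=n^{2+o(1)}$ insertions.

*iii. A comparison walk.* Assume that $|X\cap X^*|\ge\delta n$. Since the last call failed, at least $\delta n/2$ visits of $X^*$ are served. They have distinct customers. Among the bundles serving them we can therefore choose a subfamily $\mathcal F^*$ of total size between $\delta n/2$ and $2n$.

Add to the optimal solution one round trip to each $z_B$ with $B\in\mathcal F^*$. This gives a rooted closed walk through all these nodes, of cost at most $\tau+12\kappa\tau\le13\kappa\tau$.

*iv. Large bundles.* Call $B$ *large* if $|B|\ge n/\gamma^4$, and *small* otherwise. Large bundles occupy at most five bands. For each such band $i$, use color coding to search for a rooted closed walk of cost at most $13\kappa\tau$ through the nodes $z_B$ of distinct large members of band $i$, with total size in $[\delta n/20,2n]$. At most $2\gamma^4$ members are involved.

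If the search succeeds, insert the walks of these bundles. Each bundle $B$ shares at most $2\gamma^{i-3}\le|B|/2$ customers with the others. We obtain, and return, a rooted bundle with at least $\delta n/40$ visits and cost at most $15\kappa\tau$.

If all these searches fail, the small members of $\mathcal F^*$ have total size at least $\delta n/4$.

*v. Small bundles.* Try each $e\in\{0,1,2,3\}$. For $j\ge1$, give *level* $j$ to the small members of $\mathcal F$ in band $16+e+4j$, and put $\sigma_j=\gamma^{16+e+4j}$. Ignore all other members.

A *block of level $j$* is a sequence of $\gamma^2$ distinct bundles of level $j$, with a possibly empty concatenation of blocks of lower levels between each two consecutive ones. A *pattern* is a concatenation of blocks. Different blocks may use the same bundle, and the size of a pattern is the sum of $|B|$ over all occurrences.

We search for a pattern of size in $[\delta n/32,2n]$ whose nodes $z_B$ can be traversed in order by a rooted closed walk of cost at most $13\kappa\tau$. This takes polynomial time. For increasing $j$, and for all end nodes and sizes, color coding finds the cheapest block of level $j$. Dynamic programming then finds the cheapest concatenation of blocks of level at most $j$. We report failure if no value of $e$ gives such a pattern.

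We claim that one exists under the assumption of step iii. For some $e$, the members of $\mathcal F^*$ that have a level have total size at least $\delta n/16$. List them along the comparison walk. For each $j$, cut the list at the bundles of higher levels. In each piece, collect the bundles of level $j$ into successive sets of $\gamma^2$, and drop the remainder. What is left is a pattern.

A remainder of level $j$ has size less than $\gamma^3\sigma_j=\sigma_{j+1}/\gamma$. Charge it to the higher-level bundle that ends its piece, if there is one. A bundle $B$ is charged at most $2|B|/\gamma$. The uncharged remainders, one per level, total at most $2n/\gamma$, because $\sigma_j<n/\gamma^4$ for every level present. The loss is thus at most $6n/\gamma\le\delta n/32$, which proves the claim.

*vi. Extraction.* Given such a pattern and its walk, insert the walk of $B$ at each occurrence of a bundle $B$. If $B$ has level $j$, mark those of its visits whose customers belong to no other level-$j$ bundle of the same level-$j$ block. At most $\gamma^2\sigma_j/\gamma^7\le|B|/2$ visits of $B$ stay unmarked.

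Put $M_j=\gamma^2\sigma_j/4$. The marks of one occurrence form a run of at least $\sigma_j/2$ marks, which is at least $2M_{j-1}$ when $j\ge2$. The level-$j$ marks of a level-$j$ block form a group of at least $2M_j$ marks with distinct customers. So the walk is 2-structured. It has between $\delta n/64$ and $2n$ marks and costs at most $15\kappa\tau$. Also $M_1\ge\gamma^{22}/4\ge2^{15}C_0\log n$ for large $n$.

Proposition 2 now returns an $O(\kappa/\delta)$-bundle $D\subseteq X$. Suppose that its walk is free, and let $x\in D$ come from a bundle $B$ of level $j$. Then

$$|D|\ge M_j/C_1\ge\gamma|B|/(4C_1).$$

Since $B$ is $(\gamma^{t-1}/\kappa)$-long, it follows that $D$ is $(\gamma^t/(4C_1\kappa))$-long. Enlarging the constant completes the induction. □

Take $t=21$ and $\delta=1/4$. For large $n$ we have $\gamma^{21}/\kappa\ge g$, so this procedure returns bundles that are rooted or $g$-long. We call it FIND, and from now on $\kappa$ is its constant.

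## 7. The approximation algorithm

### 7.1 Connecting cycles to the depot

A visit $x$ of customer $v$ is *admissible* if $v$ has degree at most 24 in $H$ and

$$d_v\,\rho(x,o)\le4\varepsilon Q. \tag{3}$$

At most $n/4$ customers violate the degree condition. For $x\in X^*$, the value $\rho(x,o)$ is at most the cost of the route containing $x$. The left-hand sides of (3) therefore sum to at most $Q\tau$ over $X^*$, so at most $n/4$ visits of $X^*$ violate (3). Hence at least $n/2$ visits of $X^*$ are admissible.

**Proposition 4** *A rooted $O(1)$-bundle of admissible visits can be found in polynomial time.*

**Proof.** We maintain a family $\mathcal D$ of $g$-long $\kappa$-bundles, initially empty. Each hub is *owned* by at most one member, and $w_D$ is the number of hubs owned by $D$. A visit $x$ is *settled* if $\mathrm{hub}(x)$ is defined and has an owner $D$ with $g\,u_x\le4\varepsilon|D|$.

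Repeatedly call FIND on the admissible visits that are not settled. If it returns a rooted bundle, we are done. If it returns a long bundle $D$, insert $D$ and transfer to it the $|D|$ hubs of its visits. Then discard every member $D'$ with $w_{D'}<|D'|/2$, releasing its hubs.

Suppose that $\mathrm{hub}(x)$, with $x\in D$, was taken from $D'$. Since $x$ was not settled, $4\varepsilon|D'|<g\,u_x\le\varepsilon|D|$. Now consider the integer

$$\Phi=\sum_{D\in\mathcal D}|D|\,(2w_D-|D|)\le6n^2.$$

An insertion adds $|D|^2$, and each transferred hub subtracts $2|D'|<|D|/2$. Discarding a member removes a negative term. So $\Phi$ strictly increases, and there are $O(n^2)$ calls.

When FIND fails, at least $n/4$ visits of $X^*$ are settled, and their hubs are distinct. Let $x^*$ be one of them and let $D$ own its hub. This hub is also $\mathrm{hub}(x)$ for some $x\in D$. By Proposition 1,

$$\rho(x^*,z_D)\le g\,u_{x^*}+g\,u_x+\kappa\varepsilon|D|\le(5+\kappa)\varepsilon|D|.$$

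Moreover, $\sum_D|D|\le2\sum_Dw_D\le12n$. Adding round trips to the optimal solution thus gives a rooted closed walk of cost $O(\tau)$ through nodes $z_D$ whose weights $w_D$ total at least $n/4$.

It follows that the linear program below, in which $f$ is a nonnegative circulation in the state digraph, has value $O(\tau)$:

$$\begin{aligned}
\min\quad & c\cdot f\\
\text{subject to}\quad & f(\text{arcs leaving }S)\ge y_D && D\in\mathcal D,\ z_D\in S,\ o\notin S,\\
& \textstyle\sum_D w_Dy_D\ge n/4,\\
& 0\le y_D\le1 && D\in\mathcal D.
\end{aligned}$$

Solve it using minimum-cut separation, and let $\mathcal T=\{D:y_D\ge1/48\}$. Since $\sum_Dw_D\le6n$, the members of $\mathcal T$ own at least $n/8$ hubs.

The circulation $48f$ has connectivity at least one between any two of the nodes $o$ and $z_D$, $D\in\mathcal T$. Splitting off all other nodes shows that the Held–Karp bound for these nodes, with shortest-path distances, is $O(\tau)$. By [21] we find a closed walk through them of cost $O(\tau)$.

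Insert the walks of the members of $\mathcal T$, at cost at most $12\kappa\tau$. Each of their customers has at most 24 hubs, so the result contains admissible visits of at least $n/192$ distinct customers. □

### 7.2 Capacities and the covering loop

**Proof of Theorem 1.** Let $B$ be the bundle of Proposition 4. Lay out the demands of its customers as consecutive half-open intervals, in the order of its walk. Place cut points at spacing $Q$ with a uniformly random offset. The interval of $v$ contains a cut point with probability $d_v/Q$.

For each such customer, with visit $x\in B$, insert two round trips from $x$ to $o$. The part $o\to x\to o$ between them serves $v$ alone. Between consecutive occurrences of $o$, the other customers of $B$ now have total demand at most $Q$.

By (3), the expected extra cost is at most $8\varepsilon|B|$. Only $O(n)$ offsets behave differently, so we take the best one. Lemma 1 then gives feasible routes that serve exactly the customers of $B$, at cost $O(\tau|B|/n)$.

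Remove these customers and repeat on the remaining instance, whose optimum is still at most $\tau$. When only a constant number of customers remain, solve the instance exactly. A round that serves $m$ of $n'$ remaining customers costs $O(\tau m/n')$. The total is therefore $O(\tau\log n)$.

Finally, try all powers of two $\tau$ between $1/n$ and $2\sum_ic_{0i0}+1$, and keep the best solution. The running-time bounds hold for every $\tau$, and we abandon a value if its linear program is infeasible. If $\mathrm{OPT}\ge1$, some value lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. If $\mathrm{OPT}=0$, the smallest value gives an integer cost of $O(\log n/n)$, which is zero for large $n$. □

**Proof of Corollary 1.** Try every ordered pair $(a,b)$ as two consecutive nodes of an optimal tour. Replace them by a depot, keep the costs among the other nodes, and set

$$c'_{0jk}=c_{abj}+c_{bjk},\qquad c'_{ij0}=c_{ija}+c_{jab},\qquad c'_{0j0}=c_{abj}+c_{bja}+c_{jab}.$$

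A route $0\,P\,0$ then costs as much as the closed walk $a\,b\,P\,a\,b$. Each instance of (1) for $c'$ reduces to an instance of (1) for $c$. For the correct pair, the new optimum is at most that of the QTSP.

Apply Theorem 1 with unit demands and $Q=n$. Concatenate the resulting closed walks at $(a,b)$, and remove the repeated copies of $a$ and $b$ by Lemma 1. □

## 8. Hardness of approximation

Kumar, Arya and Ramesh [17] consider set cover on $n$ elements when any two sets share at most one element. They prove that it has no polynomial-time $o(\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$.

**Proof of Theorem 2.** Take such a set system on $\{1,\dots,n\}$, and let the elements be the customers, with unit demands and $Q=n$. Put $R=n2^n$. Call a triple $(i,j,k)$ of customers *monotone* if $j$ lies strictly between $i$ and $k$. Define

$$\pi_{ijk}=\begin{cases}
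0&\text{if the triple is monotone and lies in one set,}\\
n2^{\,n-|i-k|}&\text{if it is monotone and lies in no set,}\\
Rj&\text{if }j>\max\{i,k\},\\
R(n+1-j)&\text{if }j<\min\{i,k\}.
\end{cases}$$

Let $\pi=0$ on triples containing the depot. For $j\in V^+$ set $c_{ijk}=\pi_{ijk}+[i=0]+[k=0]$. These costs are symmetric and have $O(n)$ bits. The indicator terms charge 2 per route and satisfy (1) with equality.

We check (1) for $\pi$. If $i$ or $k$ is the depot, the left-hand side vanishes. If $h$ or $l$ is the depot, the terms containing it vanish on both sides, and the bounds below still hold. Reversing the sequence or the order of the customers leaves two cases.

*Case $i<j<k$.* If $h>i$, then $\pi_{hik}=\pi_{hij}$. If $h<i$, there are two possibilities.

- The triple $(i,j,k)$ lies in no set. Then $\pi_{hik}\le\pi_{ijk}/2$, because $k-h>k-i$.
- It lies in a set $S$. Then each of $(h,i,j)$ and $(h,i,k)$ lies in a set exactly when $h\in S$, so $\pi_{hik}\le\pi_{hij}$.

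Thus $\pi_{hik}\le\pi_{hij}+\pi_{ijk}/2$ always. Symmetrically, $\pi_{ikl}\le\pi_{jkl}+\pi_{ijk}/2$, and (1) follows.

*Case $i<k<j$.* Monotone triples cost at most $R/4$. Hence $\pi_{hik}\le\pi_{hij}+R/4$ and $\pi_{ikl}\le Rk$. Since $\pi_{ijk}=Rj\ge Rk+R$, inequality (1) follows.

A cover with $s$ sets gives a solution of cost at most $2s$: assign each customer to one chosen set, and serve the customers of each set in increasing order.

Conversely, a solution of cost $z$ gives a cover with at most $z$ sets. This is trivial if $z\ge2n$. Otherwise $\pi$ vanishes on all routes, since its positive values are at least $2n$. Consecutive triples share two customers, so a route with three or more customers lies in a single set. Each of the $z/2$ routes is therefore covered by at most two sets.

An $\alpha$-approximation for the QCVRP thus gives a $2\alpha$-approximation for this set cover problem. □

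## 9. Concluding remarks

Under the shortcut inequality and with an unlimited fleet, the best polynomial-time ratio for the QCVRP is $\Theta(\log n)$, subject to the complexity assumption of Theorem 2. The inequality saves a logarithmic factor over routing through arbitrary groups. The constants and the degree of the running time are very large, so the algorithm is not meant for practical use.

Two questions remain open. Our hard instances use many routes, so Theorem 2 does not show that Corollary 1 is tight. Our algorithm also uses (1) on walks with U-turns, and we do not know whether it suffices to assume (1) for five distinct nodes.
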